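# Wavelet threshold estimators for data with unknown stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Level-dependent wavelet thresholding needs the noise variance at each level. We determine the cost of knowing nothing about the Gaussian noise except that it is stationary. At a single level, the problem is to estimate an $n$-vector, at most $k$ of whose entries exceed the noise standard deviation, from one observation with unknown circulant covariance. Suppose that $p=n/k$ is an integer. The best achievable ratio of risk to the diagonal projection benchmark is shown to be $p(n^{2/(p+1)}-1)$, up to absolute constant factors. If $k\to\infty$ and $k=O(n/\log n)$, the ratio is asymptotic to $p(n^{2/p}-1)$, the squared universal threshold for Student's $t$ on $p$ degrees of freedom. Soft thresholding at a multiple of a trimmed root mean square attains both results. For $k\to\infty$, the classical factor $2\log n$ therefore survives exactly when $k=o(n/\log n)$, and this criterion also holds for Toeplitz covariances. A wavelet oracle inequality follows for sufficiently sparse levels, with no mixing or spectral condition on the circulant noise. The usual threshold, based on the median absolute deviation, can miss the benchmark by a factor of order $n/(\log n)^{3/2}$.

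*Key Words and Phrases:* Level-dependent thresholding, Minimax estimation, Oracle inequality, Self-normalisation, Student's $t$, Trimmed variance, Uncertainty principle.

## 1 Introduction

Consider observations

$$Y_i=f(t_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

on a regular grid, where $(e_i)$ is stationary Gaussian noise. Johnstone and Silverman (1994) showed that thresholding each level of the wavelet transform at $\sqrt{2\log n}$ noise standard deviations comes within a factor $1+2\log n$ of an ideal risk. Their upper bound allows any dependence, but takes the variances as known. They remark that the variances can be estimated at levels where the signal is sparse.

Estimating a variance ordinarily requires weak dependence. A stationary process may have only a few degrees of freedom, however long the record, and then its variance cannot be estimated consistently. In this paper we ask whether the oracle inequality needs anything beyond stationarity, and how sparse the signal has to be.

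Sections 2 and 3 set out the notation and the estimator. Section 4 formulates a multivariate normal problem and bounds the risk, and Section 5 gives matching lower bounds. Section 6 returns to wavelets.

The main finding concerns a vector of length $n$ with at most $k$ entries above the noise level, where $k$ divides $n$. Unknown circulant noise leaves the statistician, in effect, $p=n/k$ degrees of freedom. The minimax ratio to the ideal risk has order $p(n^{2/(p+1)}-1)$, which is a power of $n$ for fixed $p$. We find the exact constant when $k\to\infty$ and $k=O(n/\log n)$. In particular, if $k\to\infty$ and $k\log n/n\to x\in(0,\infty)$, the ratio is asymptotic to

$$\frac{e^{2x}-1}{x}\,\log n .$$

The least favourable noise repeats $p$ independent values. If all but one of these happen to be small, the noise looks like a sparse signal. The main work is to prove that no circulant Gaussian noise imitates a sparse signal substantially more often.

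In the regression problem (1) with circulant noise, this gives data-driven thresholds that retain the factor $2\log n$ at all sufficiently sparse levels, whatever the covariance.

Earlier work on wavelet thresholds under specific forms of dependence includes Johnstone and Silverman (1997), Johnstone (1999) and von Sachs and MacGibbon (2000). For independent noise of unknown variance, see Baraud *et al.* (2009) and Comminges *et al.* (2021); our scale statistic is taken from the latter. Kotekal and Gao (2023) treat equicorrelated noise. The closest work on general unknown covariances is that of Wang *et al.* (2024), who estimate the noise level and the norm of a sparse mean. Their error bounds for the noise level involve $n^{-1}$ times the Frobenius norm of the correlation matrix, which need not be small here. Our argument does not rely on consistent estimation of the variance.

## 2 Wavelet estimators for known noise

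### 2.1 Basic definitions and notation

In (1), let $n=2^m$ and $\mathbf f=(f(t_i))$. Assume that the covariance $\Gamma_n$ of the noise is circulant, with diagonal entries $\gamma_0$. Let $\mathcal W$ be an orthogonal periodic wavelet transform, and put $w=\mathcal WY$ and $\theta=\mathcal W\mathbf f$. Level $j\ge1$ has $n_j=2^{j-1}$ coefficients $w_{jl}$, and level $0$ has $n_0=1$.

The basis vectors at one level are equally spaced cyclic shifts of one another. Hence the noise at level $j$ again has circulant covariance. We write $s_j^2$ for its variance, so that $\gamma_0=n^{-1}\sum_j n_js_j^2$.

The soft threshold function is $\eta(x,t)=\operatorname{sgn}(x)(|x|-t)_+$. All norms are Euclidean, and logarithms are natural.

### 2.2 Minimax properties

If level $j$ is thresholded at $s_j\sqrt{2\log n}$, the resulting estimator satisfies

$$E\|\hat{\mathbf f}-\mathbf f\|^2\le(1+2\log n)\Big\{\gamma_0+\sum_{j,l}(\theta_{jl}^2\wedge s_j^2)\Big\} \tag{2}$$

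for every $\mathbf f$ (Johnstone and Silverman, 1994). The sum is the risk of an oracle that keeps or kills each coefficient. The quantity in braces will be called the benchmark. For white noise, Donoho and Johnstone (1994) proved (2) and showed that the factor $2\log n$ is asymptotically best possible.

## 3 Wavelet estimators for unknown noise

For a vector $x$ of length $n$ and an integer $1\le k\le n$, define the trimmed root mean square by

$$\hat s(x)^2=\frac1n\min_{|S|=k}\sum_{i\notin S}x_i^2. \tag{3}$$

Thus the $k$ largest squares are discarded; compare Comminges *et al.* (2021, Section 4.2). The statistic is nondecreasing in each $|x_i|$. It is $n^{-1/2}$ times the distance from $x$ to the set of vectors with at most $k$ nonzero entries, so

$$|\hat s(x)-\hat s(x')|\le n^{-1/2}\|x-x'\|. \tag{4}$$

The estimator studied here uses, at each thresholded level, a multiple of the statistic (3) computed from that level's coefficients. It is therefore enough to analyse one level at a time.

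## 4 Mimicking oracles with an estimated threshold

### 4.1 A general multivariate problem

Let $n=pk\ge2$, where $p$ and $k$ are positive integers. We observe

$$X=\theta+z,\qquad z\sim N(0,V),$$

where $V$ is unknown, possibly singular, and has constant diagonal $\sigma^2>0$. Call $\theta$ *$k$-sparse* if $|\theta_i|>\sigma$ for at most $k$ indices. The other entries need not vanish. Put $D=\sum_i(\theta_i^2\wedge\sigma^2)$, and define

$$\rho(\tilde\theta)=\sup_{V,\theta}\frac{E\|\tilde\theta-\theta\|^2}{\sigma^2+D},\qquad \Lambda(n,k)=\inf_{\tilde\theta}\rho(\tilde\theta). \tag{5}$$

The supremum is over all circulant $V$ and all $k$-sparse $\theta$. The infimum is over all estimators, which may use $k$ but not $V$. Our estimator is

$$\hat\theta_i=\eta\{X_i,\lambda\hat s(X)\}. \tag{6}$$

**Theorem 1** *Let $n=pk$ as above.*

*(a) If $\lambda^2=2048\,p\,n^{2/(p+1)}$, then $\rho(\hat\theta)\le C\,p\,n^{2/(p+1)}$ for an absolute constant $C$.*

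*(b) Let $n\to\infty$ with $p\ge c\log n$ for a fixed $c>0$. Take*

$$\lambda^2=(1+\delta)\,p\,\{n^{2(1+\delta)/p}-1\},\qquad \delta=(\log n)^{-1/3}. \tag{7}$$

*Then $\rho(\hat\theta)\le\{1+o(1)\}\,p\,(n^{2/p}-1)$.*

*(c) Let $n\to\infty$ with $p/\log n\to\infty$. For a suitable $\lambda$ depending only on $n$ and $p$, we have $\rho(\hat\theta)\le\{2+o(1)\}\log n$, even if the supremum in (5) is extended to all Toeplitz $V$.*

The tail probability of Student's $t_p$ at $\lambda$ is roughly $(1+\lambda^2/p)^{-p/2}$. Equating this expression to $1/n$ gives $\lambda^2=p(n^{2/p}-1)$, which explains the formula in (b).

### 4.2 Reduction to pure noise

The first lemma shows that only the behaviour of the threshold in the absence of signal needs to be studied. It does not use stationarity.

**Lemma 1** *Let $\lambda,r,N>0$, and suppose that $E\{|z_i|-\lambda\hat s(z)\}_+^2\le r\sigma^2/N$ for all $i$. Then, for every $k$-sparse $\theta$,*

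$$E\|\hat\theta-\theta\|^2\le\big\{(\lambda+2\lambda p^{-1/2}+2)^2+r\big\}\,(n\sigma^2/N+D).$$

*Proof.* Let $J=\{i:|\theta_i|>\sigma\}$. Put $u_i=z_i$ for $i\in J$ and $u_i=\theta_i$ otherwise, so that $E\|u\|^2=D$. Write $t=\lambda\hat s(X)$ and $\Delta=\lambda n^{-1/2}\|u\|$. Since $|z_i|\le|X_i|+|u_i|$, monotonicity and (4) give $t\ge\lambda\hat s(z)-\Delta$.

The error $|\hat\theta_i-\theta_i|$ is at most $|z_i|+t$. It is also at most $|\theta_i|+(|z_i|-t)_+$, and it equals $|\theta_i|$ when $|X_i|\le t$. Using the first bound on $J$ and the other two off $J$, we obtain

$$|\hat\theta_i-\theta_i|\le|u_i|+t\,I[i\in J]+\Delta\,I[|X_i|>t]+\{|z_i|-\lambda\hat s(z)\}_+. \tag{8}$$

Because $|J|\le k$, we have $n\hat s(X)^2\le\sum_{i\notin J}X_i^2$. Therefore

$$|J|\,Et^2\le\lambda^2|J|(\sigma^2+D/n)\le\lambda^2(1+1/p)D.$$

By (3), at most $k+n/\lambda^2$ of the $|X_i|$ exceed $t$. The third term of (8) thus has expected sum of squares at most $(1+\lambda^2/p)D$. Minkowski's inequality gives

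$$(E\|\hat\theta-\theta\|^2)^{1/2}\le(\lambda+2\lambda p^{-1/2}+2)D^{1/2}+(rn\sigma^2/N)^{1/2},$$

and the result follows by Cauchy–Schwarz. ∎

For the rest of Section 4 we take $\sigma=1$, as we may by scaling, and write $\hat s=\hat s(z)$.

### 4.3 Sharp bounds for the self-normalised noise

Given $L>0$, define $\beta>0$ and the matrix $A$ by

$$\log\det(I+\beta V/n)=2L,\qquad A=I-(I+\beta V/n)^{-1}.$$

Note that $2L\le\operatorname{tr}(\beta V/n)=\beta$. Put $d=n\max_jA_{jj}$. Let $\alpha$ be the largest eigenvalue of any $k\times k$ principal submatrix of $A$. In the next lemma, $p=n/k$ need not be an integer.

**Lemma 2** *For any correlation matrix $V$, if $\kappa=nA_{ii}/\lambda^2+\alpha<1$, then*

$$E(|z_i|-\lambda\hat s)_+^2\le\frac{\lambda^2}{2L}\exp\Big\{-L+\frac{1+2(d/p)\log 2p}{1-\kappa}\Big\}.$$

*Proof.* Using $x_+\le e^{x-1}$ and $\beta\ge2L$, we have

$$(|z_i|-\lambda\hat s)_+^2\le(z_i^2-\lambda^2\hat s^2)_+\le\frac{\lambda^2}{2L}\exp\Big\{\frac\beta2\Big(\frac{z_i^2}{\lambda^2}-\hat s^2\Big)\Big\}.$$

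Now $n\hat s^2=\|z\|^2-\max_{|S|=k}\|z_S\|^2$. Weighting the law of $z$ by $\exp(-\beta\|z\|^2/2n)$ gives $e^{-L}$ times the $N(0,nA/\beta)$ law. The exponential therefore has expectation $e^{-L}Ee^{F^2/2}$, where

$$F^2=ny_i^2/\lambda^2+\max_{|S|=k}\|y_S\|^2,\qquad y=A^{1/2}\xi,\quad \xi\sim N(0,I).$$

As a function of $\xi$, $F$ is a seminorm bounded by $\kappa^{1/2}\|\xi\|$, and so is $\kappa^{1/2}$-Lipschitz. Gaussian concentration (Boucheron *et al.*, 2013, Theorem 5.5) states that, for such a function, $Ee^{t(F-EF)}\le e^{\kappa t^2/2}$ for all real $t$. Averaging over a standard normal $t$ yields

$$Ee^{F^2/2}\le(1-\kappa)^{-1/2}\exp\Big\{\frac{(EF)^2}{2(1-\kappa)}\Big\}\le\exp\Big\{\frac{1+EF^2}{2(1-\kappa)}\Big\}.$$

Finally, convexity gives

$$\exp\Big\{\frac{n}{4dk}\max_{|S|=k}\|y_S\|^2\Big\}\le\frac1k\sum_j\exp\Big(\frac{ny_j^2}{4d}\Big),$$

and the right side has mean at most $p\sqrt2$. By Jensen's inequality, $EF^2\le1+4(d/p)\log2p$, which completes the proof. ∎

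For circulant $V$ we bound $\kappa$ by the argument behind the uncertainty principle of Donoho and Stark (1989).

**Lemma 3** *Let $p\ge c\log N$ be an integer, and define $\lambda$ by (7) with $N$ in place of $n$. If $N\ge N_0(c)$, then for every multiple $n=pk$ of $p$ and every circulant $V$,*

$$E(|z_i|-\lambda\hat s)_+^2\le1/N.$$

*Proof.* Take $L=(1+\delta)\log N$, so that $\lambda^2=(1+\delta)p(e^{2L/p}-1)$. The matrix $A$ is circulant, with eigenvalues $a_\omega\in[0,1)$, and $nA_{ii}=d=\sum_\omega a_\omega\le2L$. Let $\bar a$ be the mean of the $p$ largest eigenvalues.

If a unit vector is supported on $k$ points, Cauchy–Schwarz shows that each of its unitary Fourier coefficients has squared modulus at most $k/n=1/p$. These squared moduli sum to one, so $\alpha\le\bar a$.

Apply Jensen's inequality to the $p$ largest eigenvalues, and $-\log(1-a)\ge a$ to the others. This gives

$$2L=-\sum_\omega\log(1-a_\omega)\ge-p\log(1-\bar a)+(d-p\bar a).$$

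It follows that $1-\bar a\ge e^{-2L/p}$, and that

$$e^{2L/p}\ge\frac{1+d/p-\bar a}{1-\bar a}=1+\frac{d}{p(1-\bar a)}.$$

Hence $d/\lambda^2\le(1-\bar a)/(1+\delta)$, and so

$$1-\kappa\ge\frac{\delta}{1+\delta}\,e^{-2L/p}.$$

Since $p\ge c\log N$, both $L/p$ and $\lambda^2/L$ are bounded, and $(d/p)\log2p=O(\log\log N)$. The exponent in Lemma 2 is therefore at most

$$-\log N-(\log N)^{2/3}+O\{(\log N)^{1/3}\log\log N\},$$

which proves the result. ∎

The next two lemmas use a regularised prediction variance. For a list $T$ of indices, with repetitions allowed, and for $b>0$, put

$$v_b(i\mid T)=\min_g\{\operatorname{var}(z_i-g^{\mathsf T}z_T)+\|g\|^2/b\}.$$

This is the conditional variance of $z_i$ when the entries of $z_T$ are observed with independent $N(0,1/b)$ errors. It cannot increase when $T$ is enlarged. Writing $V_T$ for the covariance of $z_T$, the Schur complement formula gives

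$$\det(I+bV_{(T,i)})=\{1+b\,v_b(i\mid T)\}\det(I+bV_T). \tag{9}$$

Without periodicity, we replace the Fourier argument by a discrete form of the relation between information and filtering error (Duncan, 1970).

**Lemma 4** *Suppose that $p/\log n\to\infty$. There is a choice of $\lambda$, depending only on $n$ and $p$ and satisfying $\lambda^2\sim2\log n$, such that $E(|z_i|-\lambda\hat s)_+^2\le1/n$ for all large $n$, all $i$ and all Toeplitz $V$.*

*Proof.* In this proof put

$$\delta=(\log n)^{-1/3}\vee(p^{-1}\log n)^{1/3},\qquad L=(1+\delta)\log n,\qquad\lambda^2=2L\,\frac{1+\delta}{1-\delta}.$$

Consider the windows $\{1,\dots,i\}$ and $\{i,\dots,n\}$. Call a window long if its length is at least $\delta n$. For a long window $W$, let $\hat s_W$ be the statistic (3) computed from $z_W$ with $2k$ entries discarded. The windows overlap only at $i$, and $k+1\le2k$. Hence

$$n\hat s^2\ge\sum_{W\text{ long}}|W|\,\hat s_W^2\ge(1-\delta)\,n\min_{W\text{ long}}\hat s_W^2.$$

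It suffices to show that $E(|z_i|-\lambda'\hat s_W)_+^2=o(1/n)$ for each long window, where $\lambda'^2=2L(1+\delta)$.

Relabel the window as $\{1,\dots,n'\}$, so that $i$ is an endpoint. We apply Lemma 2 to it, with $p'=n'/(2k)\ge\delta p/2$. Put $b=\beta/n'$ and

$$\ell_t=\log\{1+b\,v_b(t\mid1,\dots,t-1)\}.$$

By (9), $\sum_t\ell_t=2L$. By stationarity $\ell_t$ is nonincreasing, so $\ell_t\le2L/t$.

Formula (9) also gives $A_{jj}=bv/(1+bv)\le\log(1+bv)$, where $v$ is the regularised prediction variance of $z_j$ from the rest of the window. Use only the longer side of $j$ for prediction, and recall that a symmetric Toeplitz matrix is unchanged by reversal of the indices. We obtain

$$A_{jj}\le\ell_{j\vee(n'+1-j)}.$$

Thus $n'A_{ii}\le2L$ and $d\le4L$. Bounding an eigenvalue by a trace gives $\alpha\le4L/p'=o(\delta)$.

For large $n$, therefore, $1-\kappa\ge\delta/2$ and $p'\ge\log n$. The exponent in Lemma 2 is at most $-(1+\delta)\log n+O(\delta^{-1}\log\log n)$. Since $\delta^2\log n\ge(\log n)^{1/3}$, the result follows. ∎

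### 4.4 A bound for every degree of sparsity

Lemma 2 is ineffective when $p$ is much smaller than $\log n$, because $\kappa$ may then be very close to one. The next lemma gives the tail exponent $p-1$ for every $p\ge2$. Its proof selects a few well-placed indices by maximising a determinant, as in optimal design (Kiefer and Wolfowitz, 1960), and then shifts them round the circle.

**Lemma 5** *Let $p\ge2$, $\gamma\ge2$ and $\lambda^2=8p\gamma^2$. For every circulant $V$,*

$$E(|z_i|-\lambda\hat s)_+^2\le16^p\gamma^{-(p-1)}.$$

*Proof.* We may assume that $V$ is nonsingular; otherwise replace it by $(1-\varepsilon)V+\varepsilon I$ and use Fatou's lemma. Indices are taken modulo $n$. Let $S$ be a set attaining the minimum in (3) for $z$. Put $q=p-\lceil p/\gamma\rceil$, so that $1\le q\le p-1$.

*Step 1: choice of two lists.* Consider the following properties of $b>0$.

(P) Some list $T_0$ of length $q$ has $b\,v_b(j\mid T_0)\le\gamma$ for all $j$.

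(Q) Some list $T_1$ of length $q+1$ has $b\,v_b(t\mid T_1\setminus t)\ge\gamma$ for each of its entries $t$.

At least one of these holds for each $b$. To see this, let $T_1$ maximise $\det(I+bV_T)$ over lists of length $q+1$. If (Q) fails at the entry $t$, then (9) and maximality show that $T_0=T_1\setminus t$ satisfies (P).

Each property defines a closed subset of $(0,\infty)$. Property (P) holds for $b\le\gamma$, and (Q) holds for large $b$ because $V$ is nonsingular. By connectedness, both hold for some $b$. Fix this $b$ and the two lists, none of which is random. Put $\tau^2=\gamma/b$, and note that $\tau\le1$ by (Q).

*Step 2: prediction from a shift of $T_0$.* By (P) and stationarity, for each shift $u$ there is a fixed vector $g_u$ such that

$$z_i=g_u^{\mathsf T}z_{T_0+u}+r_u,\qquad\|g_u\|^2\le\gamma,\qquad\operatorname{var}r_u\le\tau^2.$$

Let $G$ be the set of $u$ for which $T_0+u$ avoids $S$. Then $|G|\ge n-qk$, which is at least $n/\gamma$ and at least $n/p$. Also

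$$\sum_{u\in G}\|z_{T_0+u}\|^2\le pn\hat s^2.$$

At least half of the shifts in $G$, and hence at least $n/(2p)$ shifts, therefore satisfy $\|z_{T_0+u}\|^2\le2p\gamma\hat s^2$. For these, $|g_u^{\mathsf T}z_{T_0+u}|\le\lambda\hat s/2$, and so

$$(|z_i|-\lambda\hat s)_+^2\le(r_u^2-2p\gamma^2\hat s^2)_+\le2\exp\Big\{\frac{r_u^2}{4\tau^2}-\frac{p\gamma b}2\hat s^2\Big\}.$$

Consequently

$$E(|z_i|-\lambda\hat s)_+^2\le4p\max_uE\exp\Big\{\frac{r_u^2}{4\tau^2}-\frac{p\gamma b}2\hat s^2\Big\}. \tag{10}$$

*Step 3: determinants of sublists of $T_1$.* Let $U$ be a nonempty sublist of $T_1$. By (9) and (Q), the diagonal entries of $(I+bV_U)^{-1}$ are at most $1/(1+\gamma)$. Its eigenvalues $y_l\in(0,1]$ therefore have mean at most $1/(1+\gamma)$. The eigenvalues of $I+\gamma bV_U$ are

$$\frac{y_l+\gamma(1-y_l)}{y_l}\ge\frac{\gamma^{1-y_l}}{y_l}.$$

By the arithmetic–geometric mean inequality and the bound $\gamma^{1/\gamma}\le e^{1/e}<2$,

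$$\det(I+\gamma bV_U)\ge\{(1+\gamma)\gamma^{\gamma/(1+\gamma)}\}^{|U|}\ge h^{2|U|},\qquad h=\gamma/\sqrt2>1.$$

Let $r$ be any of the $r_u$, and let $u'$ be any shift. Weighting the law of $z$ by $\exp(-\gamma b\|z_{U+u'}\|^2/2)$ gives a centred Gaussian law of total mass at most $h^{-|U|}$. After normalisation, the variance of $r$ under this law is still at most $\tau^2$. Hence

$$E\Big[h^{|U|}\exp\Big\{\frac{r^2}{4\tau^2}-\frac{\gamma b}2\|z_{U+u'}\|^2\Big\}\Big]\le\sqrt2. \tag{11}$$

This bound also holds when $U$ is empty.

*Step 4: averaging over shifts of $T_1$.* Let $U(u')$ consist of the entries $t$ of $T_1$ for which $t+u'\notin S$. Over the $n$ shifts $u'$, the average of $|U(u')|$ is $(q+1)(1-1/p)\ge q$. The average of $\|z_{U(u')+u'}\|^2$ is $(q+1)\hat s^2\le p\hat s^2$. Apply Jensen's inequality, and then bound the term for $U(u')$ by the sum over all sublists, to obtain

$$h^q\exp\Big(-\frac{p\gamma b}2\hat s^2\Big)\le\frac1n\sum_{u'}\sum_{U\subseteq T_1}h^{|U|}\exp\Big(-\frac{\gamma b}2\|z_{U+u'}\|^2\Big).$$

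There are at most $2^p$ sublists, so (11) shows that the expectation on the right of (10) is at most $\sqrt2\,2^ph^{-q}$. Since $p-1-p/\gamma\le q\le p-1$, we conclude that

$$E(|z_i|-\lambda\hat s)_+^2\le4p\,(2\sqrt2\,e^{1/e})^p\,\gamma^{-(p-1)}\le16^p\gamma^{-(p-1)}.\qquad∎$$

### 4.5 Completion of the proof

For part (a) of Theorem 1 with $p\ge2$, take $\gamma=16n^{1/(p+1)}$ in Lemma 5. Then Lemma 1 applies with $N=n$ and $r=\gamma^2/16$, and gives the result. If $p=1$, then $\hat\theta=X$ and $\rho(\hat\theta)\le n$.

For parts (b) and (c), Lemmas 3 and 4 respectively allow us to take $N=n$ and $r=1$ in Lemma 1. Both $p$ and $\lambda$ tend to infinity, so $\rho(\hat\theta)\le\{1+o(1)\}\lambda^2$. In (b), $p^{-1}\log n$ is bounded, and hence $\lambda^2\sim p(n^{2/p}-1)$. ∎

## 5 A lower bound on the estimation risk

### 5.1 The main theorem

**Theorem 2** *Let $n=pk\ge2$, with $p$ and $k$ integers, and define $\Lambda(n,k)$ by (5).*

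*(a) There are absolute constants $c_0,C_0>0$ such that*

$$c_0\,p\,(n^{2/(p+1)}-1)\le\Lambda(n,k)\le C_0\,p\,(n^{2/(p+1)}-1).$$

*(b) If $k\to\infty$ and $k=O(n/\log n)$, then $\Lambda(n,k)\sim p\,(n^{2/p}-1)$.*

*(c) If $k\to\infty$, then $\Lambda(n,k)\sim2\log n$ if and only if $k=o(n/\log n)$. This equivalence also holds when (5) is taken over all Toeplitz covariances.*

The lower bounds will be proved using a single known correlation matrix, so that only the scale of the noise is unknown.

### 5.2 A key lemma

Let $y\sim N(\mu,\sigma^2I_p)$, and let $\iota$ be the first coordinate vector. The following lemma is a constrained risk bound of the kind introduced by Brown and Low (1996). It compares pure noise of large variance with a signal in noise of unit variance.

**Lemma 6** *Let $N\ge2$. Suppose that for each $a\ge1$ there is a real statistic $\hat\mu$ such that*

$$E_{\mu=0,\,\sigma=a}\,\hat\mu^2\le Ma^2/N,\qquad E_{\mu=\nu\iota,\,\sigma=1}(\hat\mu-\nu)^2\le M\quad\text{for all real }\nu.$$

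*(i) If $N\to\infty$ with $p\ge c\log N$, then $M\ge\{1-o(1)\}\,p\,(N^{2/p}-1)$.*

*(ii) In all cases, $M\ge c_1\,p\,(N^{2/(p+1)}-1)$ for an absolute constant $c_1>0$.*

*Proof.* Write $P_0$ for $N(0,a^2I_p)$. The minimax risk for a normal mean with unit variance is one, so $M\ge1$.

(i) Fix $\varepsilon\in(0,1)$. Choose $a^p=N^{1-\varepsilon}$ and $\nu^2=p(a^2-1)$, with $\nu>0$. Then $a$ is bounded and $\nu^2$ has exact order $\log N$. We shall show that $M\ge\{1-o(1)\}\nu^2$, and may suppose that $M\le\nu^2$.

Under $P_\nu=N(\nu\iota,I_p)$, write $y=\nu\iota+\xi$. Then

$$\log\frac{dP_\nu}{dP_0}=(1-\varepsilon)\log N+\frac{\nu^2}{2a^2}\Big(1-\frac{\|\xi\|^2}p\Big)+\frac{\nu\xi_1}{a^2}.$$

The last two terms have mean zero and variance $O(\log N)$. The likelihood ratio is therefore at most $N^{1-\varepsilon/2}$ with $P_\nu$-probability tending to one. It follows that

$$P_\nu(|\hat\mu|>1)\le o(1)+N^{1-\varepsilon/2}Ma^2/N\to0.$$

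Thus $M\ge\{1-o(1)\}(\nu-1)^2$. Since $p^{-1}\log N$ is bounded, letting $\varepsilon\to0$ proves (i).

(ii) First suppose that $2(p+1)\ge\log N$. Then $p\ge\frac14\log N$, and the required bound has order $\log N$. It follows from (i) for large $N$, and from $M\ge1$ for bounded $N$.

Now suppose that $2(p+1)<\log N$. Put $a^2=1\vee(256M/p)$, and give $\nu$ the prior $N(0,pa^2-1)$. Under the resulting marginal law $P_1$, the coordinates of $y$ are independent, $y_1\sim N(0,pa^2)$, and the others are standard normal. Hence

$$dP_1/dP_0\le a^{p-1}\exp(y_1^2/2a^2).$$

Also $E_1(\hat\mu-y_1)^2\le2M+2\le4M$, so

$$P_1(|\hat\mu-y_1|>\tfrac14a\sqrt p)\le\tfrac14.$$

The event $\frac12a\sqrt p\le|y_1|\le2a\sqrt p$ has $P_1$-probability greater than $\frac12$. With $P_1$-probability at least $\frac14$, therefore, both $|\hat\mu|\ge\frac14a\sqrt p$ and $dP_1/dP_0\le a^{p-1}e^{2p}$. This gives

$$\frac{Ma^2}N\ge E_0\hat\mu^2\ge\frac{pa^2}{64}\,a^{1-p}e^{-2p}.$$

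Since $M\le pa^2/256$, we obtain $a^{p+1}\ge Ne^{-2p}$, and so $a^2\ge e^{-4}N^{2/(p+1)}>1$. Therefore $M=pa^2/256$, which proves (ii). ∎

### 5.3 Completion of the proof

Let $\xi_1,\dots,\xi_p$ be independent standard normal variables, and put $z_i=\sigma\xi_r$ when $i\equiv r\pmod p$. This noise has circulant covariance. Take $\theta$ to be periodic too, with values $\mu_1,\dots,\mu_p$. The data then reduce to $y\sim N(\mu,\sigma^2I_p)$.

Given an estimator $\tilde\theta$ with $\rho=\rho(\tilde\theta)<\infty$, let $\hat\mu_r$ be its average over the $r$th residue class. Then

$$\|\tilde\theta-\theta\|^2\ge k\sum_r(\hat\mu_r-\mu_r)^2.$$

Taking $\theta=0$ and $\sigma=a$ shows that $E\hat\mu_r^2\le\rho a^2/n$ for some $r$. Next take $\sigma=1$ and $\mu_r=\nu$, with the other means zero. This signal is $k$-sparse and has $D\le k$, so $E(\hat\mu_r-\nu)^2\le\rho(1+1/k)$. Lemma 6 thus applies with $N=n$ and $M=\rho(1+1/k)$. It gives the lower bounds in (a) and (b).

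The upper bound in (b) is Theorem 1(b). For the upper bound in (a), use Theorem 1(a) when $p\le\log n$, noting that then $n^{2/(p+1)}\ge e$. When $p>\log n$, the required bound has order $\log n$. It follows from Theorem 1(b) for large $n$, and from $\Lambda\le n$ for bounded $n$.

For (c), pass to a subsequence on which $p^{-1}\log n\to x\in[0,\infty]$. By (a) and (b), the ratio $\Lambda/(2\log n)$ tends to $1$ if $x=0$, to $(e^{2x}-1)/(2x)>1$ if $0<x<\infty$, and to infinity if $x=\infty$. Enlarging the class to Toeplitz covariances preserves the lower bounds, and Theorem 1(c) supplies the upper bound when $x=0$. ∎

## 6 Results for wavelet transforms

### 6.1 An oracle inequality with estimated thresholds

We return to the setting of Section 2, with $n=2^m\to\infty$. Let $p$ be a power of two with $p/\log n\to\infty$, and let $\mathcal J$ be any set of levels having $n_j\ge p$. At each level $j\in\mathcal J$, compute $\hat s_j$ from (3), discarding $n_j/p$ of the $n_j$ coefficients. Threshold that level at $\lambda\hat s_j$, with $\lambda$ given by (7). Leave the other levels unchanged, and transform back to obtain $\hat{\mathbf f}$.

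**Theorem 3** *Suppose that, at each level $j\in\mathcal J$, at most $n_j/p$ of the $|\theta_{jl}|$ exceed $s_j$. Then*

$$E\|\hat{\mathbf f}-\mathbf f\|^2\le\sum_{j\notin\mathcal J}n_js_j^2+\{2+o(1)\}\log n\,\Big\{\gamma_0+\sum_{j\in\mathcal J}\sum_l(\theta_{jl}^2\wedge s_j^2)\Big\},$$

*uniformly over all such $\mathbf f$ and all circulant $\Gamma_n$.*

*Proof.* Apply Lemmas 3 and 1 at each level $j\in\mathcal J$, with vector length $n_j$, with $N=n$ and with $r=1$. Since $\lambda^2\sim2\log n$, the risk at that level is at most

$$\{2+o(1)\}\log n\,\Big\{n_js_j^2/n+\sum_l(\theta_{jl}^2\wedge s_j^2)\Big\}.$$

A level with $s_j=0$ is recovered exactly. Summing over $j$ and using $\gamma_0=n^{-1}\sum_jn_js_j^2$ completes the proof. ∎

The first term in the bound is the variance of the levels left unthresholded. It may be large if the noise is concentrated at low frequencies. A signal with a bounded number of nonzero coefficients per level satisfies the sparsity hypothesis, whatever the noise, once $n_j$ exceeds a fixed multiple of $p$.

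### 6.2 Periodic noise in the wavelet domain

The noise of Section 5.3 also gives two negative results for wavelets.

**Proposition 1** *Let $n=2^m\ge8$, and let $\Gamma_n$ be an unknown circulant covariance.*

*(a) Let $k\le n/2$ be a power of two, and put $p=n/k$. Restrict $\mathbf f$ to have at most $k$ nonzero wavelet coefficients, all at the finest level. The minimax ratio of risk to the benchmark in (2) satisfies the lower bounds of Theorem 2(a) and (b), under the same conditions, with a different absolute constant in (a).*

*(b) Suppose that the finest level is soft thresholded at $\sqrt{2\log n}\,\mathrm{MAD}/0.6745$, where MAD is the median absolute deviation of its coefficients. For some $\Gamma_n$, the risk at $\mathbf f=0$ is at least $c_2\,n(\log n)^{-3/2}\gamma_0$, where $c_2>0$ is an absolute constant.*

*Proof.* Take the noise to repeat $p=n/k$ independent $N(0,\sigma^2)$ values. Its covariance is $k\sigma^2\Pi$, where $\Pi$ is the projection onto vectors of period $p$. Let $\psi_l$ be the basis vectors at the finest level, which are shifts of one another by multiples of two. For $r=1,\dots,p/2$, put

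$$u_r=\sum_{l\equiv r\ (\mathrm{mod}\ p/2)}\psi_l.$$

These vectors are orthogonal, have period $p$, and satisfy $\|u_r\|^2=k$. Moreover $\Pi\psi_l=u_r/k$ for $l\equiv r$. The noise coefficients at the finest level therefore consist of $p/2$ independent $N(0,\sigma^2)$ values, each repeated $k$ times. In particular, $s_m^2=\gamma_0=\sigma^2$.

For (a), take $\mathbf f=\nu u_r$, and extend the $k^{-1/2}u_r$ to an orthonormal basis of the range of $\Pi$. After division by $k^{1/2}$, the coordinates of the data in this basis have the law considered in Lemma 6. Given an estimator $\tilde{\mathbf f}$, put $\hat\mu_r=u_r^{\mathsf T}\tilde{\mathbf f}/k$ and argue as in Section 5.3. There are now $p/2$ choices of $r$, so the lemma applies with $N=n/2$. Replacing $n$ by $n/2$ affects only the constant in Theorem 2(a).

For (b), take $p=8$, so that there are four independent values. With probability at least a constant times $(\log n)^{-3/2}$, three of them have modulus at most $0.2\,\sigma(\log n)^{-1/2}$ and the fourth has modulus at least $2\sigma$. On this event $\mathrm{MAD}\le0.4\,\sigma(\log n)^{-1/2}$, whether deviations are measured from zero or from the median. The threshold is then less than $\sigma$, and the loss is at least $n\sigma^2/8$. ∎

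### 6.3 Conclusions and remarks

For sufficiently sparse signals, stationarity alone allows the threshold to be estimated with no first-order loss in the oracle inequality. The choice of scale statistic matters. The median absolute deviation disregards the sizes of the largest half of the coefficients, and stationary noise can imitate a signal that dense with substantial probability. Discarding only a fraction $o(1/\log n)$ of the coefficients avoids this.

Stationarity cannot be replaced by equality of the variances. For $2\le k<n$, let the first $k$ noise entries equal $\sigma\xi_1$ and the rest equal $\sigma\xi_2$, and place a constant signal on the first $k$ entries. Lemma 6, with $p=2$ and $N=k$, shows that every estimator has a worst-case ratio of order at least $k^{2/3}$. When $k=\sqrt n$, for example, the price is at least of order $n^{1/3}$ without stationarity, and is asymptotic to $2\log n$ with it.

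Some questions are not settled here. We have assumed that $k$ divides $n$, and that the statistician knows the bound $k$. When $p=o(\log n)$ we have found the order of $\Lambda$ but not its constant, and the numerical multiplier in Theorem 1(a) is far from optimised. For Toeplitz covariances the lower bounds hold throughout, but we have proved a matching upper bound only for $k=o(n/\log n)$.
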